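\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\E}{\mathbb{E}}

\title{Lotteries for Byzantine Preferential Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Byzantine preferential voting, each of $n$ nodes ranks $m$ candidates, up to $t$ nodes are Byzantine, and the correct nodes must agree on one ranking. Melnyk, Wang and Wattenhofer identified $\frac{n}{n-2t}$ as the ratio within which deterministic protocols can approximate the Kemeny median of the correct nodes. We show that randomization halves the error of this approximation. For $t<n/3$, synchronous rounds, private channels and a static adversary, we give a protocol that always reaches agreement and has expected ratio at most $\frac{n-t}{n-2t}$ for any number of candidates. At maximal resilience, the ratio thus drops from almost $3$ to less than $2$. No protocol has a smaller expected ratio than ours, and the bound is attained for every even $n$. Local computation is exponential, but becomes polynomial at the price of a factor $1+\varepsilon$, for any fixed $\varepsilon>0$. Both versions satisfy Pareto-Validity if $n>(m+1)t$. Given a common coin, the same bound holds for $t<n/2$ with a broadcast channel, and the bound $\frac{n-t}{n-3t}$ holds in asynchronous networks with $t<n/3$. The latter is optimal when $n-t$ is even.
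\end{abstract}

\section{Introduction}

When an election ends in a tie, it is common to draw lots. Chance can be useful in a second situation: the ballots may not be trustworthy, so that nobody knows whether a narrow lead is real. A fixed rule then tells a group of manipulators exactly which ballots to add in order to obtain a bad outcome with certainty. A lottery can hedge between the electorates that are consistent with the count.

Melnyk, Wang and Wattenhofer \cite{MWW} studied untrustworthy ballots in the setting of Byzantine agreement. Each of $n$ nodes holds a ranking of $m$ candidates, and up to $t<n/3$ nodes behave arbitrarily. The common decision should have a small total Kendall distance to the rankings of the correct nodes. The best possible decision is their Kemeny median. The main result of \cite{MWW} is that deterministic protocols can approximate it within a factor of $\frac{n}{n-2t}$, and in general no better. To our knowledge, this is still the best ratio known for any protocol.

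In this paper we determine what randomized protocols can achieve. The main result (Theorem~\ref{thm:main} in Section~\ref{sec:kemeny}) replaces the ratio
\[
\frac{n}{n-2t}=1+\frac{2t}{n-2t}\qquad\text{by the expected ratio}\qquad \frac{n-t}{n-2t}=1+\frac{t}{n-2t}.
\]
It holds for all $m$ and all $t<n/3$ in a synchronous network with private channels, where the Byzantine nodes are chosen before the execution. Agreement and termination never fail, and only the quality of the decision is random. No protocol has a smaller expected ratio than ours, and for even $n$ the new bound is exact. We also give a version with polynomial local computation that loses a factor $1+\varepsilon$, and we treat $t<n/2$ and asynchronous networks under the assumption of a common coin. Before that, in Section~\ref{sec:pareto}, we show that for $n>(m+1)t$ any lottery can be made to respect the unanimous preferences of the correct nodes at no loss in expected quality.

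\section{Background and Motivation}\label{sec:background}

A \emph{ranking} is a strict order of the candidates $c_1,\dots,c_m$, and a \emph{profile} is a multiset of rankings. We assume $m\ge2$ and $t\ge1$, and we write $M=\binom m2$.

\begin{definition}[Kendall distance]
The distance $\tau(x,p)$ of two rankings is the number of pairs of candidates that they order differently. For a profile $P$, let $\tau(x,P)=\sum_{p\in P}\tau(x,p)$. A \emph{lottery} $\mu$ is a probability distribution on rankings, and $\tau(\mu,P)=\E_{x\sim\mu}\,\tau(x,P)$.
\end{definition}

Unless stated otherwise, the nodes communicate in synchronous rounds over private, authenticated point-to-point channels. Each node can privately draw uniform elements from finite sets. There is no trusted setup. The adversary is \emph{static}: it fixes all inputs and at most $t$ Byzantine nodes before the execution. It has unbounded computing power, and in each round it may wait for the messages of the correct nodes before sending its own. In a \emph{protocol}, all correct nodes have to decide on the same ranking. We also consider the following condition from \cite{MWW}.

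\begin{description}
\item[Pareto-Validity] Whenever $c\succ c'$ holds in the input of every correct node, it holds in the decision.
\end{description}

Two candidates suffice to see why a coin helps. Suppose that each of them receives $n/2$ votes. The Byzantine nodes may all be on one side, in which case the correct nodes are split $n/2$ to $n/2-t$. A deterministic decision can therefore displease $n/2$ correct nodes, although it was possible to displease only $n/2-t$. A fair coin displeases $(n-t)/2$ correct nodes in expectation, whichever side the Byzantine nodes are on. These two numbers give the two ratios from the introduction.

The difficulty is to keep this gain when there are more candidates. We cannot toss a separate coin for each pair, since the outcomes may form a Condorcet cycle. A random input ranking is always transitive, but its expected cost can be almost twice the optimum even without faults. Nor can the bound follow from the triangle inequality alone, since it is false in general metric spaces (Section~\ref{sec:discussion}). Our solution is to choose the lottery as an optimal strategy in a zero-sum game, in which the opponent names the correct nodes together with a competing ranking. We bound the value of this game by constructing a reply to every mixed strategy of the opponent. The reply consists of proper rankings only, yet it can be analyzed one pair of candidates at a time.

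\section{Related Work}

Byzantine agreement goes back to Pease, Shostak and Lamport \cite{PSL}. Rabin \cite{Rabin} introduced common coins in order to reach agreement quickly, and secure computation \cite{BGW,AL} provides an unbiased coin for $t<n/3$ over private channels. We use these tools as they are, but our coin serves the quality of the decision.

Elections among Byzantine nodes were considered by Chauhan and Garg \cite{CG}. The closest work to ours is \cite{MWW}, from which we take the problem, the approximation ratio, Pareto-Validity and the evenly split profile behind the lower bounds. Wood, Mendes and Pulaj \cite{WMP} used cyclic profiles to show that unanimity constraints rule out even weak forms of agreement when $m\ge n/t$. The underlying threshold is classical for supermajority rules \cite{Greenberg}. It implies that the claim of Pareto-Validity for all $t<n/3$ in the arXiv version of \cite{MWW} needs a restriction on $m$, as we explain in Section~\ref{sec:pareto}.

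Robust rank aggregation has also been studied through breakdown points \cite{Goibert}, for gossip algorithms \cite{Gossip}, and in the Bradley--Terry--Luce model \cite{DRA}. Barak, Gupta and Talgam-Cohen \cite{BGT} bound the loss of the exact median of a corrupted data set in any metric space, and Barak \cite{Barak} treats the case of inserted points. The latter paper also uses randomization to beat a deterministic bound, but for strategyproof facility location in the plane.

Lotteries that solve a zero-sum game are well known in social choice \cite{Fishburn}. Charikar, Ramakrishnan, Wang and Wu \cite{CRWW} mix such lotteries with variants of random dictatorship to reduce metric distortion. Ailon, Charikar and Newman \cite{ACN} combine a pivoting algorithm with a random input ranking to approximate the Kemeny median. The reply in our analysis is a mixture in the same spirit. The Kemeny median \cite{Kemeny} is NP-hard to compute \cite{BTT,DKNS}, but Kenyon-Mathieu and Schudy \cite{KS} gave a polynomial-time approximation scheme. Our polynomial-time protocol uses their scheme, together with the fact that small uniform samples preserve medians under the Kendall distance, for which see Carmel and Krauthgamer \cite{CK25,CK26}.

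\section{A Randomized Algorithm for Pareto-Validity}\label{sec:pareto}

Our protocols begin by agreeing on a \emph{view} $V=(p_1,\dots,p_n)$. This is a list of rankings in which $p_i$ is the input of node $i$ whenever that node is correct. For $I\subseteq[n]$, let $V_I$ be the profile $(p_i)_{i\in I}$. We call a relation $c\succ c'$ \emph{protected} if at most $t$ entries of $V$ oppose it, and we call a ranking \emph{safe} if it contains all protected relations. Deciding on a safe ranking guarantees Pareto-Validity.

\begin{lemma}\label{lem:safe}
If $n>mt$, every view has a safe ranking, and one can be found in polynomial time. If $n\le mt$, no protocol satisfies Pareto-Validity with probability $1$.
\end{lemma}
\begin{proof}
A simple cycle of protected relations has length at most $m$, and each of the $n$ entries opposes one of its relations. This forces $n\le mt$. For $n>mt$, topological sorting therefore yields a safe ranking.

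For $n\le mt$ we use the standard cyclic profile \cite{Greenberg,WMP}. Split the nodes into $m$ groups of size at most $t$, and give group $j$ the input $c_j\succ c_{j+1}\succ\dots\succ c_{j-1}$, with indices modulo $m$. Let all nodes follow the protocol. For some $j$, the decision violates $c_{j-1}\succ c_j$ with positive probability. Only group $j$ opposes this relation, and the execution stays the same if we declare this group Byzantine.
\end{proof}

In particular, Pareto-Validity is impossible for $n=m=4$ and $t=1$. The argument in \cite[Lemma~1]{MWW} excludes only cycles of length three. The deterministic ratio $\frac{n}{n-2t}$ is not affected by this, as we recall in Section~\ref{sec:setting}.

We want to make a ranking safe without increasing its distance to the correct nodes, although we do not know who they are. There are two natural ways to fix a violated relation, and Algorithm~\ref{alg:repair} chooses between them at random.

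\begin{algorithm}[ht]
\caption{Repairing a ranking (for $n>(m+1)t$)}\label{alg:repair}
\begin{algorithmic}[1]
\Statex Input: a view $V$, a ranking $x$, and $K=(n-t)M$ uniform bits $\xi_1,\dots,\xi_K$
\For{$j=1$ to $K$}
  \If{$x$ is not safe}
    \State let $c\succ c'$ be the first protected relation that $x$ violates
    \State \textbf{if} $\xi_j=0$, move $c$ directly above $c'$; \textbf{else} move $c'$ directly below $c$
  \EndIf
\EndFor
\State \textbf{if} $x$ is not safe, replace it by the ranking from Lemma~\ref{lem:safe}\label{step:fallback}
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:move}
Let $x$ violate a protected relation $c\succ c'$. Let $x'$ arise from $x$ by moving $c$ directly above $c'$, and $x''$ by moving $c'$ directly below $c$. Then every $I\subseteq[n]$ satisfies
\[
\tfrac12\bigl(\tau(x',V_I)+\tau(x'',V_I)\bigr)\le\tau(x,V_I)-(|I|-mt).
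\]
\end{lemma}
\begin{proof}
Both moves reverse the pair $\{c,c'\}$. For each of the at most $m-2$ candidates $d$ between $c'$ and $c$, the first move also creates $c\succ d$ and the second creates $d\succ c'$. No other pair changes.

A ranking $p$ with $c\succ c'$ contains at least one of $c\succ d$ and $d\succ c'$. The two changes that involve $d$ therefore have a total effect of at most $0$, and the distance to $p$ drops by at least $1$ on average over the two moves. For any other ranking, the distance grows by at most $m-1$. At most $t$ entries of $V_I$ are of the second kind, so the average change is at most $-(|I|-t)+t(m-1)=-(|I|-mt)$.
\end{proof}

The progress of these moves is enough to pay for the fallback in Step~\ref{step:fallback}. This gives the next theorem, whose proof is in Appendix~\ref{app:repair}.

\begin{theorem}\label{thm:repair}
Let $n>(m+1)t$. Algorithm~\ref{alg:repair} runs in polynomial time and always returns a safe ranking $z$. For every set $I$ of $n-t$ nodes, $\E\,\tau(z,V_I)\le\tau(x,V_I)$, where $x$ is the input ranking.
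\end{theorem}

\section{Kemeny Lotteries with Byzantine Nodes}\label{sec:kemeny}

We now turn to the quality of the decision. Section~\ref{sec:setting} defines the expected approximation ratio, Section~\ref{sec:lower} bounds it from below, and Section~\ref{sec:algorithm} presents a protocol that meets this bound. Section~\ref{sec:variants} covers polynomial running time and two further network models.

\begin{definition}[Kemeny median]
For a profile $P$, let $\opt(P)=\min_y\tau(y,P)$, where $y$ ranges over all rankings. A ranking that attains the minimum is a \emph{Kemeny median} of $P$.
\end{definition}

\subsection{Byzantine Setting}\label{sec:setting}

\begin{definition}[Expected approximation ratio]
A protocol has \emph{expected ratio} at most $\alpha\ge1$ if, for every adversary, its decision $x$ satisfies $\E\,\tau(x,P)\le\alpha\cdot\opt(P)$. Here $P$ is the profile of the inputs of the correct nodes.
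\end{definition}

For deterministic protocols this is the ratio of \cite{MWW}. Their bound is obtained by deciding on a Kemeny median $x$ of the view. Indeed, suppose that $f\le t$ nodes are Byzantine, and let $y$ be a Kemeny median of $P$. The optimality of $x$ and the triangle inequality give
\[
\tau(x,P)-\tau(y,P)\le f\,\tau(x,y)\le\frac{f}{n-f}\bigl(\tau(x,P)+\tau(y,P)\bigr),
\]
and hence $\tau(x,P)\le\frac{n}{n-2t}\opt(P)$. By Lemma~\ref{lem:move} with $I=[n]$, this $x$ is also safe whenever $n>mt$.

A randomized protocol can instead decide according to a lottery that is good for all possible sets of correct nodes at once.

\begin{definition}[Value of a view]
The \emph{value} $\alpha(V)$ of a view is the smallest $\alpha\ge1$ for which some lottery $\mu$ satisfies
\begin{equation}\label{eq:lp}
\tau(\mu,V_I)\le\alpha\cdot\opt(V_I)\qquad\text{for all }I\subseteq[n]\text{ with }|I|=n-t.
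\end{equation}
A lottery that attains this value is \emph{optimal}. We write $\alpha^*=\alpha^*(n,t,m)$ for the largest value of any view.
\end{definition}

The value is the optimum of a linear program in $\alpha$ and $\mu$. Lemma~\ref{lem:lottery} below shows that this program is feasible for $t<n/2$. Note that \eqref{eq:lp} also covers executions with fewer than $t$ faults. To see this, let $y$ be a Kemeny median of $P$, and average the inequality $\tau(\mu,V_I)\le\alpha\,\tau(y,V_I)$ over all sets $I$ of $n-t$ correct nodes. Every correct node lies in equally many of these sets, so
\begin{equation}\label{eq:average}
\tau(\mu,P)\le\alpha\cdot\opt(P).
\end{equation}

\subsection{Lower Bounds on the Expected Ratio}\label{sec:lower}

The bounds in this section use only Byzantine nodes that follow the protocol with an input of their choice. They therefore remain true with a broadcast channel or a common coin. Fix two rankings $r$ and $r'$ that differ in exactly one pair of candidates.

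\begin{theorem}\label{thm:lower}
Let $t<n/2$. Every protocol has expected ratio at least $\alpha^*$. Moreover,
\[
\alpha^*\ge\frac{n-t}{n-2t}\quad\text{for even }n,\qquad\qquad
\alpha^*\ge1+\frac{t^2-1}{t(n-2t)+1}\quad\text{for odd }n.
\]
\end{theorem}
\begin{proof}
Consider a protocol with expected ratio $\alpha$ and a view $V$. Let every node $i$ follow the protocol with input $p_i$, and let $\mu$ be the distribution of the decision. This distribution does not change if we declare the nodes outside a set $I$ of size $n-t$ Byzantine. Thus $\mu$ satisfies \eqref{eq:lp}, and $\alpha\ge\alpha(V)$.

For even $n$, let $V$ consist of $n/2$ copies each of $r$ and $r'$. Obtain $P_1$ by removing $t$ copies of $r'$, and $P_2$ by removing $t$ copies of $r$. Both profiles have optimum $n/2-t$. Every ranking $x$ satisfies
\[
\tau(x,P_1)+\tau(x,P_2)=(n-t)\bigl(\tau(x,r)+\tau(x,r')\bigr)\ge n-t.
\]
Adding the two corresponding constraints in \eqref{eq:lp} gives $\alpha(V)(n-2t)\ge n-t$. The calculation for odd $n$ is in Appendix~\ref{app:lower}.
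\end{proof}

The same view shows why we need a static adversary. Each single ranking has distance at least $n/2$ to one of $P_1$ and $P_2$. An adversary that may name the Byzantine nodes after the decision can therefore enforce the deterministic ratio $\frac{n}{n-2t}$ for even $n$.

Our second bound shows that the condition $n>(m+1)t$ for Pareto-Validity cannot be relaxed to $n>mt$ if we want to keep the ratio. It is also proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:conflict}
Fix $m\ge4$, and let $n=mt+1$ with $t$ sufficiently large. Every protocol that satisfies Pareto-Validity with probability $1$ has expected ratio greater than $\frac{n-t}{n-2t}$.
\end{theorem}

\subsection{An Optimal Algorithm for Kemeny Median Approximation}\label{sec:algorithm}

Algorithm~\ref{alg:main} first fixes the view and only then generates the randomness. The Byzantine nodes thus have to commit to their rankings before the lottery is drawn.

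\begin{algorithm}[ht]
\caption{Randomized agreement on an approximate Kemeny median (for $t<n/3$)}\label{alg:main}
\begin{algorithmic}[1]
\Statex Code for each node
\State send the own ranking by Byzantine broadcast, and let $V$ be the list of delivered rankings\label{step:view}
\State compute the lexicographically first optimal lottery $\mu$ of $V$\label{step:lottery}
\State jointly draw a ranking $x\sim\mu$ and independent uniform bits $\xi_1,\dots,\xi_K$\label{step:coin}
\State \textbf{if} $n>(m+1)t$, replace $x$ by the output of Algorithm~\ref{alg:repair}\label{step:repair}
\State decide on $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $t<n/3$, and consider a synchronous network with private channels and a static adversary. Algorithm~\ref{alg:main} always ends after $O(t)$ rounds with a common decision, and it exchanges a number of bits polynomial in $n$ and $m$. Its expected ratio is
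\[
\alpha^*\le\frac{n-t}{n-2t},
\]
with equality for even $n$, and no protocol has a smaller expected ratio. If $n>(m+1)t$, the decision always satisfies Pareto-Validity.
\end{theorem}

The core of the theorem is the upper bound on $\alpha^*$, which we prove in the next two lemmas. The remaining parts use standard protocols and are given in Appendix~\ref{app:main}. We begin with the inequality that will be applied to each pair of candidates.

\begin{lemma}\label{lem:pair}
Let $a\in[0,\frac12]$, $q\in[0,1]$ and $\sigma\in(0,1]$, and put $\delta=1-\sigma$ and $u=\min\{q,1-q\}$. If real numbers $\Delta$ and $b$ satisfy $\Delta\le\delta$ and $\sigma b\le a-u\Delta$, then
\[
\sigma\bigl(a+(1-2a)(\sigma q+\delta b)\bigr)\le a+(1-2a)q-2q(1-q)\Delta.
\]
\end{lemma}
\begin{proof}
Let $\eta=1-2a\in[0,1]$, and let $\Gamma$ be the right side minus the left side. Using $1-\sigma^2=\delta(2-\delta)$ and the bound on $\sigma b$, we get
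\begin{align*}
\Gamma&=\delta a+\eta q\delta(2-\delta)-2q(1-q)\Delta-\eta\delta\sigma b\\
&\ge2\delta a^2+\eta q\delta(2-\delta)-\Delta\bigl(2q(1-q)-\eta\delta u\bigr).
\end{align*}
The last bracket is nonnegative, because $2q(1-q)\ge u$. We may therefore replace $\Delta$ by $\delta$ and obtain
\[
\Gamma\ge\delta\bigl(2a^2+2\eta q-2q(1-q)-\eta\delta(q-u)\bigr)=\delta\bigl(2(a-q)^2-\eta\delta(q-u)\bigr).
\]
If $q\le\frac12$, then $q-u=0$. If $q>\frac12$, then $\eta(q-u)=4(\frac12-a)(q-\frac12)\le(q-a)^2$. In both cases $\Gamma\ge0$.
\end{proof}

We state the second lemma in a form that also covers Section~\ref{sec:variants}, where some correct inputs may be missing from the view. Consider a list $(p_1,\dots,p_N)$ of rankings and integers $g\le\min\{h,N\}$. A \emph{$(g,h)$-scenario} is a pair $(I,Q)$, where $I\subseteq[N]$ has size $g$ and $Q$ is a profile of $h$ rankings that contains $(p_i)_{i\in I}$ as a submultiset. For Theorem~\ref{thm:main} we take $N=n$ and $g=h=n-t$, so that $Q=V_I$.

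\begin{lemma}\label{lem:lottery}
Assume $s=2g-N>0$, and let $X$ be any set of rankings that contains $p_1,\dots,p_N$. There is a lottery $\mu$ on $X$ such that
\[
\tau(\mu,Q)\le\frac hs\,\tau(y,Q)\qquad\text{for all $(g,h)$-scenarios $(I,Q)$ and all }y\in X.
\]
In particular, $\alpha^*\le\frac{n-t}{n-2t}$ for all $t<n/2$.
\end{lemma}
\begin{proof}
Put $\sigma=s/h\in(0,1]$ and $\delta=1-\sigma$. Consider the finite zero-sum game in which we choose $x\in X$, the opponent chooses a scenario $(I,Q)$ and a ranking $y\in X$, and we pay $\sigma\tau(x,Q)-\tau(y,Q)$. We have to show that its value is at most $0$. By the minimax theorem, we may fix a probability distribution of $(I,Q,y)$. It then suffices to find a random $x\in X$, independent of $(I,Q,y)$, with
\begin{equation}\label{eq:goal}
\sigma\,\E\,\tau(x,Q)\le\E\,\tau(y,Q).
\end{equation}

\emph{The reply.} For $i\in[N]$ define
\[
w_i=\Pr[i\in I],\qquad z_i=\max\{2w_i-1,\,0\},\qquad Z=\sum_{i=1}^Nz_i.
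\]
Since $\sum_iw_i=g$, we have $Z\ge2g-N=s$. With probability $\sigma$, we let $x$ be an independent copy of $y$. With probability $\delta$, we let $x=p_i$, where $i$ is drawn with probability $z_i/Z$. The second option thus uses only nodes that the opponent declares correct more often than not.

\emph{One pair of candidates.} Both sides of \eqref{eq:goal} are sums over the pairs of candidates, so we can treat each pair $\{c,c'\}$ separately. Let $A$ be the fraction of rankings in $Q$ with $c\succ c'$. We name the two candidates so that $a=\E A\le\frac12$. Let $Y=1$ if $y$ has $c\succ c'$, and $Y=0$ otherwise. Let $S$ be the set of all $i$ for which $p_i$ has $c\succ c'$. Define
\[
q=\Pr[Y=1],\qquad b=\frac1Z\sum_{i\in S}z_i,\qquad a_j=\E[A\mid Y=j],\qquad w_i^j=\Pr[i\in I\mid Y=j]
\]
for $j\in\{0,1\}$. If $q\in\{0,1\}$, we instead set $a_j=a$ and $w_i^j=w_i$ for both values of $j$. With $\Delta=a_1-a_0$, we have
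\[
a_0=a-q\Delta,\qquad a_1=a+(1-q)\Delta,\qquad w_i=qw_i^1+(1-q)w_i^0.
\]
The pair contributes
\[
q(1-a_1)+(1-q)a_0=a+(1-2a)q-2q(1-q)\Delta
\]
to $\E\,\tau(y,Q)/h$. The ranking $x$ has $c\succ c'$ with probability $\sigma q+\delta b$, independently of $Q$. The pair therefore contributes
\[
a+(1-2a)(\sigma q+\delta b)
\]
to $\E\,\tau(x,Q)/h$. So \eqref{eq:goal} follows from Lemma~\ref{lem:pair} once we have checked its two assumptions.

\emph{The bound on $\Delta$.} Any two sets $I$ share at least $2g-N=s$ indices, so any two profiles $Q$ share at least $s$ rankings. Their values of $A$ differ by at most $(h-s)/h=\delta$. Hence $\Delta\le\delta$.

\emph{The bound on $b$.} We always have $|I\cap S|\le hA$. Taking conditional expectations gives $\sum_{i\in S}w_i^j\le ha_j$ for $j\in\{0,1\}$. If $q\le\frac12$, then $w_i^1\le1$ yields
\[
2w_i-1\le2q+2(1-q)w_i^0-1=w_i^0-(1-2q)(1-w_i^0)\le w_i^0.
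\]
Thus $z_i\le w_i^0$, and $\sum_{i\in S}z_i\le ha_0=h(a-q\Delta)$. If $q>\frac12$, then
\[
2w_i-1\le2w_i-w_i^1=(2q-1)w_i^1+2(1-q)w_i^0.
\]
The right side is nonnegative, so it also bounds $z_i$, and
\[
\sum_{i\in S}z_i\le h\bigl((2q-1)a_1+2(1-q)a_0\bigr)=h\bigl(a-(1-q)\Delta\bigr).
\]
In both cases $\sum_{i\in S}z_i\le h(a-u\Delta)$, where $u=\min\{q,1-q\}$. Since $Z\ge s$, we conclude that
\[
\sigma b=\frac{s}{hZ}\sum_{i\in S}z_i\le a-u\Delta.
\]
This proves \eqref{eq:goal}. For the last claim of the lemma, take $N=n$, $g=h=n-t$, and let $X$ consist of all rankings.
\end{proof}

\subsection{Polynomial Time and Other Network Models}\label{sec:variants}

The linear program in Step~\ref{step:lottery} has exponential size. Lemma~\ref{lem:lottery}, however, applies to every set $X$ that contains the view. It is enough to find a small set $X$ that holds an almost optimal ranking for each possible set of correct nodes. We do this in Appendix~\ref{app:poly}.

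\begin{theorem}\label{thm:poly}
Fix $\varepsilon\in(0,1]$. In the setting of Theorem~\ref{thm:main}, there is a protocol with $O(t)$ rounds and expected ratio at most $(1+\varepsilon)\frac{n-t}{n-2t}$ whose communication and local computation are polynomial in $n$ and $m$. If $n>(m+1)t$, it always satisfies Pareto-Validity.
\end{theorem}

The lemma does not require $t<n/3$ either. To use it in other models, we assume a \emph{common coin}. This is a service that draws a uniform element from a requested finite set once $t+1$ nodes have made the same request. It gives this element to every node that asks and reveals nothing earlier. The next theorem is proved in Appendix~\ref{app:models}.

\begin{theorem}\label{thm:models}
Assume a common coin, a static adversary and unrestricted local computation.
\begin{enumerate}
\item[(a)] In a synchronous network with a broadcast channel and $t<n/2$, the optimal expected ratio is $\alpha^*\le\frac{n-t}{n-2t}$, with equality for even $n$.
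\item[(b)] In an asynchronous network with $t<n/3$, there is a protocol that terminates with probability $1$ and has expected ratio at most $\frac{n-t}{n-3t}$. If $n-t$ is even, no protocol that terminates with probability $1$ has a smaller expected ratio.
\end{enumerate}
\end{theorem}

\section{Discussion and Future Work}\label{sec:discussion}

We have shown that the gain of a fair coin in a tied vote on two candidates can be kept for any number of candidates, and that no more can be gained in the worst case. The guarantee holds in expectation, so a single draw may be worse than the deterministic bound. Our protocol also needs private channels, and we have only shown that its communication is polynomial. It remains open which ratio is possible over public channels without a common coin, and whether the factor $1+\varepsilon$ in Theorem~\ref{thm:poly} can be removed. For $mt<n\le(m+1)t$, we do not know the best ratio that is compatible with Pareto-Validity.

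The proof of Lemma~\ref{lem:lottery} uses only that $\tau$ counts disagreements in binary coordinates. It therefore applies to any set of feasible outcomes under the Hamming distance, such as committees of a fixed size. It does not extend to all metrics. For $n>4t$, take one point for each node $i$ and one point $y_I$ for each set $I$ of $n-t$ nodes. Let the distance between $i$ and $y_I$ be $1$ if $i\in I$ and $3$ otherwise, and let all other distinct points have distance $2$. If the set $I$ of correct nodes is uniform, every fixed point has expected cost at least $(n-t)(1+2t/n)$, whereas $y_I$ costs $n-t$. Every lottery thus has ratio at least $1+2t/n>\frac{n-t}{n-2t}$. It would be interesting to find the optimal ratio for other distances between rankings.

\appendix

\section{Proof of Theorem \ref{thm:repair}}\label{app:repair}

The running time and the safety of the output follow from Lemma~\ref{lem:safe}. Fix a set $I$ of $n-t$ nodes. Let $x_j$ be the ranking after $j$ iterations, and let $\pi_j$ be the probability that $x_j$ is not safe. A safe ranking is never changed, so $\pi_j\ge\pi_K$ for all $j\le K$. Since $|I|-mt\ge1$, Lemma~\ref{lem:move} gives
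\[
\E\,\tau(x_{j+1},V_I)\le\E\,\tau(x_j,V_I)-\pi_j.
\]
Summing over $j<K$ yields $\E\,\tau(x_K,V_I)\le\tau(x,V_I)-K\pi_K$. Step~\ref{step:fallback} changes the ranking with probability $\pi_K$. It adds at most $K$ to the distance, because every ranking has distance between $0$ and $(n-t)M=K$ to $V_I$. Hence $\E\,\tau(z,V_I)\le\tau(x,V_I)$. \qed

\section{Proofs of the Remaining Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for odd $n$]
Let $V$ consist of $\frac{n+1}2$ copies of $r$ and $\frac{n-1}2$ copies of $r'$. Let $\mu$ be an optimal lottery, and let $\pi$ be the probability that it agrees with $r'$ on the pair in which $r$ and $r'$ differ.

Removing $t$ copies of $r'$ leaves a profile with optimum $o_1=\frac{n-1}2-t$, on which $\mu$ costs at least $o_1+\pi(t+1)$. Removing $t$ copies of $r$ leaves a profile with optimum $o_2=\frac{n+1}2-t$, on which $\mu$ costs at least $o_2+(1-\pi)(t-1)$. Therefore
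\[
\pi(t+1)\le(\alpha(V)-1)\,o_1,\qquad(1-\pi)(t-1)\le(\alpha(V)-1)\,o_2.
\]
We multiply these inequalities by $t-1$ and $t+1$, respectively, and add them. Since $(t-1)o_1+(t+1)o_2=t(n-2t)+1$, this gives $t^2-1\le(\alpha(V)-1)\bigl(t(n-2t)+1\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conflict}]
For $0\le j<m$, let $r_j$ be the ranking $c_{j+1}\succ\dots\succ c_m\succ c_1\succ\dots\succ c_j$. Give $r_0$ to $t+1$ nodes and every other $r_j$ to $t$ nodes, and let all nodes follow the protocol. For $1\le j<m$, only the $t$ holders of $r_j$ oppose $c_j\succ c_{j+1}$, and they might be Byzantine. Pareto-Validity thus forces the decision $r_0$.

We have $\tau(r_i,r_j)=d(m-d)$ with $d=|i-j|$. Hence $\sum_j\tau(r_i,r_j)=L$ for every $i$, where $L=m(m^2-1)/6$. Now declare $t$ holders of $r_0$ Byzantine, and let $G=\lfloor m^2/4\rfloor$. On the remaining profile, $r_0$ costs $tL$ and $r_{\lfloor m/2\rfloor}$ costs $t(L-G)+G$. The quotient tends to $L/(L-G)$ as $t$ grows. For $m\ge4$ we have $(m-1)G\ge(m-1)(m^2-1)/4>L$, and so
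\[
\frac{L}{L-G}>\frac{m-1}{m-2}>\frac{(m-1)t+1}{(m-2)t+1}=\frac{n-t}{n-2t}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two known results for $t<n/3$.

\begin{itemize}
\item \emph{Byzantine broadcast} \cite{PSL,GM}. There is a deterministic protocol with $O(t)$ rounds and polynomial complexity after which all correct nodes hold the same string of a prescribed length. If the sender is correct, this is the sender's string.
\item \emph{Secure computation} \cite{BGW,AL}. With private channels and broadcast, an arithmetic circuit of constant depth over a field with more than $n$ elements can be evaluated with perfect security and guaranteed output, in $O(1)$ rounds and with polynomial complexity. In particular, the outputs of the correct nodes are distributed exactly as if all inputs were handed to a trusted party, with the Byzantine inputs chosen without knowledge of the correct ones.
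\end{itemize}

Step~\ref{step:view} runs $n$ broadcasts in parallel and replaces every string that is not a ranking by a fixed default ranking. All correct nodes then hold the same view and compute the same lottery. We next check that this lottery can be drawn with little communication.

\begin{lemma}\label{lem:denominator}
The probabilities of the lottery in Step~\ref{step:lottery} are rational and have a common denominator $D\le(M+2)!\,(nM)^{M+2}$.
\end{lemma}
\begin{proof}
The lexicographically smallest feasible point $(\alpha,\mu)$ of the linear program is a vertex. Apart from $\mu\ge0$, the constraints are \eqref{eq:lp}, $\alpha\ge1$ and $\sum_x\mu_x=1$. Their linear parts lie in the span of $M+2$ forms: $\alpha$, $\sum_x\mu_x$, and, for each pair of candidates, the total weight of the rankings with one fixed order of this pair. The nonzero coordinates of a vertex are thus the unique solution of a square system of at most $M+2$ equations. Its coefficients are integers of absolute value at most $nM$. Cramer's rule gives the claim.
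\end{proof}

\begin{lemma}\label{lem:coin}
Step~\ref{step:coin} can be carried out exactly, in $O(t)$ rounds and with complexity polynomial in $n$, $m$ and $\log D$, apart from looking up the selected ranking.
\end{lemma}
\begin{proof}
After the view is fixed, each node draws a uniform element of the group $\mathbb Z_D\times\mathbb Z_2^K$. The nodes securely evaluate the circuit that gives all these elements, encoded bit by bit, to everybody. Invalid encodings are read as $0$. This takes $O(1)$ rounds with broadcast, and hence $O(t)$ rounds over point-to-point channels.

Conditioned on the view, the element of a correct node is uniform and independent of all other elements. The sum of the elements is therefore uniform. Its second component gives the bits $\xi_j$. Its first component selects the ranking, where each ranking $x$ is assigned $D\mu_x$ residues in a fixed order.
\end{proof}

All remaining steps are local and deterministic, so the correct nodes always decide on the same ranking. The bounds on rounds and communication follow from the two lemmas.

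Conditioned on the view $V$, the ranking drawn in Step~\ref{step:coin} has distribution $\mu$, which satisfies \eqref{eq:lp} with $\alpha=\alpha(V)\le\alpha^*$. By Theorem~\ref{thm:repair}, Step~\ref{step:repair} preserves all these inequalities. Now \eqref{eq:average} shows that the decision has conditional expected distance at most $\alpha^*\opt(P)$ to the correct profile $P$. This holds for every view that the adversary can produce, so the expected ratio is at most $\alpha^*$. Lemma~\ref{lem:lottery} gives $\alpha^*\le\frac{n-t}{n-2t}$, and Theorem~\ref{thm:lower} gives optimality as well as equality for even $n$. Finally, if $n>(m+1)t$, the decision is safe by Theorem~\ref{thm:repair}. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

We use the approximation scheme of \cite{KS} in its derandomized form. For every fixed $\gamma>0$, it maps a profile $Q$ in deterministic polynomial time to a ranking of cost at most $(1+\gamma)\opt(Q)$.

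Let $\ell=\lceil432/\varepsilon^2\rceil$. We run the scheme with $\gamma=\varepsilon/6$ on each of the $n^\ell$ sequences of $\ell$ entries of $V$. Let $X$ consist of the resulting rankings and the entries of $V$. The next lemma is a sampling bound of the kind proved in \cite{CK25,CK26}. We include a direct proof.

\begin{lemma}\label{lem:sample}
For every nonempty $I\subseteq[n]$, some $x\in X$ satisfies $\tau(x,V_I)\le(1+\varepsilon)\opt(V_I)$.
\end{lemma}
\begin{proof}
Write $F(x)=\tau(x,V_I)/|I|$. Let $y$ be a Kemeny median of $V_I$, and put $\phi=F(y)$. If $\phi=0$, then $y$ is an entry of $V$, so assume $\phi>0$. For a pair $e$ of candidates, let $a_e$ be the fraction of $V_I$ that disagrees with $y$ on $e$. Then $\sum_ea_e=\phi$.

Draw $\ell$ entries of $V_I$ uniformly and independently, and define $\hat F$ and $\hat a_e$ in the same way for this sample. With $W=\sum_e(\hat a_e-a_e)^2$, we have $\E W\le\phi/\ell$ and $\E\hat F(y)=\phi$. By Markov's inequality, some sample satisfies both $W\le3\phi/\ell$ and $\hat F(y)\le3\phi$.

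Let $x\in X$ be the output of the scheme on this sample, and let $B$ be the set of pairs on which $x$ and $y$ differ. Then $\hat F(x)\le(1+\varepsilon/6)\hat F(y)$, and the triangle inequality gives $|B|\le\hat F(x)+\hat F(y)\le9\phi$. Moreover, $F(x)-F(y)=\sum_{e\in B}(1-2a_e)$, and likewise for $\hat F$. By Cauchy--Schwarz,
\[
F(x)-F(y)=\hat F(x)-\hat F(y)+2\sum_{e\in B}(\hat a_e-a_e)\le\frac{\varepsilon\phi}2+2\sqrt{|B|\,W}\le\frac{\varepsilon\phi}2+2\phi\sqrt{27/\ell}\le\varepsilon\phi.\qedhere
\]
\end{proof}

Let $\rho=\frac{n-t}{n-2t}$. By Lemma~\ref{lem:lottery}, there is a lottery $\mu$ on $X$ with $\tau(\mu,V_I)\le\rho\,\tau(y,V_I)$ for all $y\in X$ and all $I$ of size $n-t$. For a fixed $y$, this says that the $n-t$ largest of the numbers $\tau(\mu,p_i)-\rho\,\tau(y,p_i)$ have a sum of at most $0$. This holds if and only if there are numbers $\theta_y\in\mathbb R$ and $\lambda_{y,i}\ge0$ with
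\[
(n-t)\,\theta_y+\sum_{i=1}^n\lambda_{y,i}\le0,\qquad\quad
\theta_y+\lambda_{y,i}\ge\tau(\mu,p_i)-\rho\,\tau(y,p_i)\quad\text{for all }i\in[n].
\]
For the ``only if'' direction, take $\theta_y$ to be the $(n-t)$-th largest number and choose each $\lambda_{y,i}$ as small as possible.

These constraints form a feasible linear program of polynomial size. In place of Step~\ref{step:lottery}, all nodes solve it with the same deterministic polynomial-time algorithm. They obtain the same rational lottery, whose common denominator has polynomially many bits. By Lemma~\ref{lem:sample}, it satisfies \eqref{eq:lp} with $\alpha=(1+\varepsilon)\rho$. The rest of the proof is as in Appendix~\ref{app:main}. \qed

\section{Proof of Theorem \ref{thm:models}}\label{app:models}

For part (a), we run Algorithm~\ref{alg:main} with the broadcast channel in Step~\ref{step:view} and the common coin in Step~\ref{step:coin}. The analysis of the ratio in Appendix~\ref{app:main} uses Lemma~\ref{lem:lottery} and Theorem~\ref{thm:lower}, and both hold for $t<n/2$.

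For part (b), we use \emph{agreement on a common subset} \cite{BKR}, built from reliable broadcast and binary agreement \cite{Bracha}. For $t<n/3$, it terminates with probability $1$ and gives all correct nodes the same set of at least $n-t$ nodes, together with one value for each of them. The value of a correct node is its input. We replace invalid values by a default ranking and let the view consist of the first $N=n-t$ of these nodes.

Any set of $n-t$ correct nodes contains at least $n-2t$ nodes of the view. Its input profile $Q$ thus belongs to an $(n-2t,\,n-t)$-scenario. Here $s=2(n-2t)-(n-t)=n-3t>0$. Lemma~\ref{lem:lottery}, applied to the set of all rankings, gives a lottery $\mu$ with $\tau(\mu,Q)\le\frac{n-t}{n-3t}\,\tau(y,Q)$ for all such $Q$ and all rankings $y$. These finitely many constraints are rational and depend only on the view, so all correct nodes can compute the same rational solution.

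Only then do the nodes request a fresh coin, with which they draw from $\mu$. The coin is released after at least one correct node has requested it, and at that time the view is already determined. Averaging over all sets of $n-t$ correct nodes, as in \eqref{eq:average}, proves the upper bound.

For the lower bound, let $n-t$ be even, and consider a protocol with expected ratio $\alpha$. Split the nodes into two groups $R$ and $R'$ of size $(n-t)/2$, with inputs $r$ and $r'$, and a group $U$ of size $t$. In the reference execution, the nodes in $U$ are Byzantine and silent, and all other messages are delivered in lock step. Let $\pi_T$ be the probability that all nodes in $R\cup R'$ have decided by step $T$. Then $\pi_T\to1$ as $T\to\infty$.

Up to step $T$, these nodes cannot distinguish the reference execution from the following one. The nodes in $U$ are correct and have input $r$, but are delayed beyond step $T$, while $t$ nodes of $R'$ are Byzantine and follow the protocol. The correct profile $P_1$ then has $\frac{n+t}2$ copies of $r$ and $\frac{n-3t}2$ copies of $r'$. Exchanging the roles of $r$ and $r'$ gives a further indistinguishable execution with profile $P_2$. Both profiles have optimum $\frac{n-3t}2$, and every ranking $x$ satisfies $\tau(x,P_1)+\tau(x,P_2)\ge n-t$. Adding the guarantees for the two executions yields $\alpha\,(n-3t)\ge\pi_T\,(n-t)$. The claim follows as $T\to\infty$. \qed

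\end{document}
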